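# A Sharp Moment Characterization of Rectified Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Hawkes process is determined by its first- and second-order statistics, and closed-form estimators of its triggering kernels rely on this fact. Inhibition is usually modeled by rectifying the intensity at zero, which invalidates the underlying moment equations. In this paper, we determine how many orders of statistics are needed after rectification, for stationary processes with finite memory. If no dimension inhibits itself instantaneously, statistics of order three determine the process, whatever its dimension and interaction strength. The kernels then solve a linear equation, which yields a consistent closed-form kernel estimator with explicit dual coefficients. Order two is not enough: after an arbitrarily small perturbation and the addition of observed inputs, any finitely many networks can be given exactly the same second-order statistics. The condition on self-inhibition cannot be traded for a higher order either. For every $k$, we construct two different refractory processes with periodic baselines whose statistics agree up to order $k$.

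## 1 Introduction

Hawkes processes (Hawkes, 1971) describe interacting event sequences through a matrix of triggering kernels. In the linear model, the kernels solve a Wiener–Hopf equation built from event rates and pair correlations. Bacry & Muzy (2016) proved that the solution is unique, so second-order statistics characterize the process. This is why a long record can be reduced to counts of event pairs without losing the ability to recover the network.

Kim & Iwata (2025) exploited this structure in a reproducing kernel Hilbert space (RKHS). Their penalized least squares estimator has unit dual coefficients and is assembled from sums over events and pairs of events. They also ran it on a non-linear process with inhibition, and its error decreased with the data size. That experiment raises a question about the information in the data. Do the pair statistics read by such an estimator still determine a process with inhibition? If not, does some higher order suffice, and does it again lead to a closed form?

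We answer these questions for the rectified link $x_+=\max(x,0)$.

| Class of processes | Order of statistics needed | Reference |
|---|---|---|
| Linear | 2 | Bacry & Muzy (2016) |
| Rectified, no instantaneous self-inhibition in the unknown dimensions | exactly 3 | Theorems 2 and 4 |
| Rectified, refractoriness and periodic baselines allowed | no finite order | Theorem 5 |

Proposition 3 turns the third-order characterization into a representer theorem. Proposition 6 shows that regular refractory kernels are still identified at an order that does not depend on the dimension.

## 2 Proposed Characterization

### 2.1 Preliminary: Rectified Hawkes Processes

Let $N=(N_i)_{i\in\mathcal U}$, $\mathcal U=\{1,\dots,U\}$, be a stationary point process on $\mathbb R$. We assume that it has no simultaneous events and that $N([0,1])$ has finite moments of all orders. It is a *rectified Hawkes process* if its conditional intensities are

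$$
\lambda_i(t)=\eta_i(t)_+,\qquad \eta_i(t)=\mu_i+\sum_j\int_{[t-A,t)}g_{ij}(t-s)\,dN_j(s).\tag{1}
$$

Here $\mu_i\in\mathbb R$, and the kernels $g_{ij}$ have bounded variation, arbitrary signs, and vanish outside $(0,A]$. We call $\eta_i$ the *potential* and $(\mu_i,(g_{ij})_j)$ the $i$-th *row*. No bound on a spectral radius is assumed.

We allow an optional *pacemaker*. This is an observed dimension $0$ with events at $\Theta+\mathbb Z$, where $\Theta$ is uniform on $[0,1)$, and it enters the sum in (1). It represents periodic baselines with observed phase.

The *statistics of order $k$* are the moment measures

$$E[N_{i_1}(B_1)\cdots N_{i_r}(B_r)],\qquad r\le k,$$

for all dimensions and all bounded Borel sets. They contain the correlation functions and cumulants up to order $k$ at all lags.

A *linear statistic* is a process of the same form as $\eta_i$, with any constant and any bounded measurable filters. If $\Phi$ is a polynomial of degree $d$ in linear statistics, the compensator formula gives

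$$
E[\lambda_i(0)\Phi(0)]=E\sum_{t\in N_i\cap[0,1)}\Phi(t).\tag{2}
$$

Hence this expectation is determined by the statistics of order $d+1$. We omit the time argument when it is $0$.

When two processes are compared, a tilde marks the second, and both potentials are regarded as functions of the event sequence. The following lemma is proved in Appendix A.

**Lemma 1.** *(a) A parameter set admits at most one stationary law, and this law is ergodic.*

*(b) Suppose that, for every $i$, the equality $\eta_i=\tilde\eta_i$ holds $P$-a.s. on $\{\eta_i>0\}$ and $\tilde P$-a.s. on $\{\tilde\eta_i>0\}$. Then $P=\tilde P$.*

### 2.2 A Third-Order Characterization

The linear theory uses the equation $E[\lambda_iF]=E[\eta_iF]$, which rectification destroys. The identity $\lambda_i^2=\lambda_i\eta_i$ survives. Its left side can be read from two events in quick succession, and its right side is linear in the kernels.

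**Theorem 2.** *(a) If $c_i:=g_{ii}(0+)\ge0$, then every linear statistic $F$ satisfies*

$$
E\sum_{t\in N_i\cap[0,1)}F(t)\,\bigl(\eta_i(t)+c_i\bigr)=\lim_{b\downarrow0}\frac1b\,E\sum_{t\in N_i\cap[0,1)}F(t)\,N_i((t,t+b]).\tag{3}
$$

*This is a linear equation for the $i$-th row whose coefficients are statistics of order three.*

*(b) Let two rectified Hawkes processes have the same statistics of order three. Suppose that, for each $i$, either $g_{ii}(0+)\ge0$ and $\tilde g_{ii}(0+)\ge0$, or the $i$-th rows coincide. Then the two processes have the same law.*

Part (b) permits arbitrary inhibition between dimensions and arbitrary self-inhibition at positive lags. Its second alternative covers inputs with known dynamics.

*Proof.* (a) The kernels have countably many discontinuities. The times lying at one of these lags after an event form a predictable Lebesgue-null set, so a.s. no event of dimension $i$ falls there. Thus every $t\in N_i$ satisfies

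$$
\eta_i(t)>0,\qquad \eta_i(t+)=\eta_i(t)+c_i>0.\tag{4}
$$

The process $u\mapsto\sum_{t\in N_i\cap[0,1)}F(t)\mathbf 1_{t<u\le t+b}$ is predictable. We may therefore replace $N_i((t,t+b])$ in (3) by $\int_t^{t+b}\lambda_i(u)\,du$. After division by $b$, this integral tends to $\eta_i(t)+c_i$ by (4). For $b\le1$, the normalized sum is bounded by $C(1+N([-A,2]))^3$. Dominated convergence proves (3).

(b) We verify the hypothesis of Lemma 1(b), which is trivial for coinciding rows. For any other row, the right side of (3) is the same for both processes. Using also (2), we obtain

$$
E[\lambda_iF(\eta_i+c_i)]=\tilde E[\tilde\lambda_iF(\tilde\eta_i+\tilde c_i)]=E[\lambda_iF(\tilde\eta_i+\tilde c_i)].
$$

The choice $F=\eta_i-\tilde\eta_i+c_i-\tilde c_i$ gives $E[\lambda_iF^2]=0$. So, $P$-a.s., $F$ vanishes at every event of dimension $i$ and at almost every time where $\eta_i>0$.

If $E\lambda_i=0$, there is nothing to verify under $P$. Otherwise, consider an event $t\in N_i$. By (4), $\eta_i$ is positive on an interval to the right of $t$, so $F(t+)=0=F(t)$. The null-set argument in (a), applied to both sets of kernels, gives $F(t+)-F(t)=c_i-\tilde c_i$. Hence $c_i=\tilde c_i$, and $\eta_i=\tilde\eta_i$ holds $P$-a.s. on $\{\eta_i>0\}$. Exchanging the two processes gives the other half of the hypothesis. ∎

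### 2.3 A Representer Theorem for Rectified Hawkes Processes

The estimator of Kim & Iwata (2025) is inconsistent whenever $P(\eta_i<0)>0$. Indeed, the normal equation for its unpenalized baseline forces the time average of the fitted potential to converge to $E\lambda_i$, which exceeds $E\eta_i$. Equation (3) suggests a repair: use the least squares loss only just after events of the target dimension.

Assume that there is no pacemaker and that $N$ is observed on $[-A,T]$. Let $\kappa$ be a $C^2$ positive semi-definite kernel on $[0,A]^2$, and let $\mathcal H=\mathbb R\oplus\mathcal H_\kappa^U$. Fix $i$ and $0<b<\min(1,A)$, and define

$$
X(t)=\Bigl(1,\Bigl(\sum_{s\in N_j\cap[t-A,t)}\kappa(\cdot,t-s)\Bigr)_{j\in\mathcal U}\Bigr),\qquad w(t)=N_i([t-b,t)).
$$

A row $\theta\in\mathcal H$ has potential $\langle\theta,X(t)\rangle$. With $t_n$ ranging over $N_i\cap[0,T]$ and $\rho>0$, let

$$
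\hat\theta=\operatorname*{arg\,min}_{\theta\in\mathcal H}\ \frac1{bT}\Bigl[\int_0^Tw\,\langle\theta,X\rangle^2dt-2\sum_nw(t_n)\langle\theta,X(t_n)\rangle\Bigr]+\rho\|\theta\|^2 .
$$

**Proposition 3.** *Let $\Xi=(bT)^{-1}\int_0^Tw\,X\otimes X\,dt$, and define the equivalent kernel $h(t)=(bT)^{-1}(\Xi+\rho)^{-1}X(t)$. Then*

$$
\hat\theta=\sum_n\alpha_n\,h(t_n),\qquad \alpha_n=N_i([t_n-b,t_n)).\tag{5}
$$

*Suppose that the true row $\theta$ lies in $\mathcal H$, that $g_{ii}(0+)\ge0$, and that $E[\lambda_i\langle v,X\rangle^2]>0$ for all $v\ne0$. If $b=T^{-1/2}$, $\rho\to0$ and $\rho T^{1/4}\to\infty$, then $\|\hat\theta-\theta\|\to0$ in probability.*

Appendix B gives the proof. It also verifies the non-degeneracy condition for the Gaussian kernel, provided that the baselines are positive and each $\mu_i+g_{ij}$ is positive somewhere in $(0,A)$.

The dual coefficients in (5) are event counts, so they require no optimization. With $M$ feature maps, each target dimension needs one linear system of size $MU+1$.

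### 2.4 Insufficiency of Second-Order Statistics

No processing of pair statistics can replace the third order in Theorem 2. In fact, they can fail to separate any prescribed networks.

**Theorem 4.** *Let $G^1,\dots,G^L$, $L\ge2$, be $U\times U$ matrices of integrable functions on $(0,\infty)$, and let $\varepsilon>0$. There exist a finite set $\mathcal Z$ and $L$ rectified Hawkes processes on $\mathcal U\cup\mathcal Z$, without pacemaker, such that:*

1. *The inputs $\mathcal Z$ have the same rows in all $L$ processes and receive nothing from $\mathcal U$.*
2. *In process $\ell$, the $\mathcal U\times\mathcal U$ block of kernels is within $\varepsilon$ of $G^\ell$ in $L^1$. Zero off-diagonal entries of $G^\ell$ remain zero.*
3. *The processes, inputs included, have identical statistics of order two and pairwise different statistics of order three.*

*If all entries of all $G^\ell$ are non-positive, the blocks can be chosen non-positive and zero near lag $0$.*

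The baselines on $\mathcal U$ are zero, and the kernels from $\mathcal Z$ to $\mathcal U$ depend on $\ell$. In the non-positive case, every pair of these processes satisfies the row hypothesis of Theorem 2(b). The order three there is therefore optimal.

For example, an inhibitory cycle and the reversed cycle can have the same rates and the same Bartlett spectrum, although every common input is observed. Any procedure whose large-sample limit depends only on second-order statistics has the same limit for both. Appendix C gives the proof, and Section 4 gives a bivariate example.

### 2.5 Refractory Processes

An event followed by a refractory period prevents the second event used in (3). One might expect a higher order to make up for this. In general, it does not.

**Theorem 5.** *For every $k$, there exist two rectified Hawkes processes with a pacemaker that have the same statistics of order $k$ but different laws. Their parameters differ in a single kernel, which belongs to a row with $g_{ii}(0+)<0$.*

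Thus one row violating the hypothesis of Theorem 2(b) can defeat any prescribed order.

In the construction, one dimension fires with probability $2/5$ or $1/2$ whenever it is enabled. The rest of the network estimates this probability from the past and compensates by changing how often the dimension is enabled. The compensation is exact, and it is computed in a form that no $k$ events reveal. Appendix D gives the details.

The construction uses step kernels. Under regularity conditions a finite order is restored, as Appendix E shows.

**Proposition 6.** *Consider two rectified Hawkes processes without pacemaker. Suppose that both have positive baselines, kernels that are Lipschitz on $(0,\infty)$, and $g_{ij}(0+)=0$ for $i\ne j$. No condition is imposed on $g_{ii}(0+)$. If their statistics of order seven agree, then $\mu=\tilde\mu$, and $g_{ij}=\tilde g_{ij}$ on every interval $(s,A]$ on which $\mu_i+g_{ij}>0$.*

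In particular, all parameters agree if $\mu_i+g_{ij}>0$ everywhere, or if the kernels are analytic on $(0,A)$. The analytic case allows absolute refractory periods.

## 3 Related Work

The closest result is the second-order characterization of linear processes by Bacry & Muzy (2016). They mention the rectified model and try their method numerically on a kernel with negative values, but their theorem assumes linearity. Achab et al. (2018) use integrated cumulants up to order three to estimate integrated kernels, also in the linear model. Grytskyy et al. (2013) approximate the covariances of rectified networks by linearization.

For non-linear processes (Brémaud & Massoulié, 1996), inference usually evaluates the non-linear intensity along the whole path. Examples are the Bayesian method of Sulem et al. (2024), the RKHS method of Bonnet & Sangnier (2024), and the random feature method of Mummalaneni & Jain (2026). Davis & Kresin (2026) study estimating equations with predictable weights for smooth positive links, and take identification by the chosen equations as an assumption. We are not aware of an earlier characterization of rectified processes by correlation functions of a fixed order.

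Second-order ambiguity is known when a linear Hawkes process is compared with a different kind of model. Jung & Lee (2026) consider common signals, and Kresin et al. (2026) consider reversible cluster processes. In Theorem 4, all competitors are fully observed Hawkes processes with the same link.

Several of our tools come from elsewhere. The identity $\lambda(\lambda-\eta)=0$ is used in semidefinite relaxations of rectified neural networks (Raghunathan et al., 2018), and Amemiya (1973) used second moments of uncensored observations to linearize censored regression. Regeneration at empty windows appears in Costa et al. (2020). Appendix D borrows computation on secret shares from private circuits (Ishai et al., 2003), and index sets with small intersections from Nisan & Wigderson (1994). The differential identity in Appendix E is in the spirit of score matching (Hyvärinen, 2005).

## 4 An Explicit Example

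The failure of second-order statistics already occurs with one input and one responding dimension. Let $\beta=4\log2$. The input has baseline $1$ and self-kernel $-1$ on $(0,6]$, so it is a renewal process with gaps longer than $6$. The responder has baseline $0$ and one of the two self-kernels

$$
g^\pm=\beta\bigl(-\mathbf 1_{(0,1/4]}\pm\mathbf 1_{(1/2,3/2]}-4\cdot\mathbf 1_{(3/2,5/2]}\bigr).
$$

On the slots $(s,s+\tfrac14]$, $s=1,2,3$, the kernel from the input equals $\beta(4,1,16)$ in model $+$ and $\beta(4,5,19)$ in model $-$. Elsewhere on $(0,6]$ it equals $-30\beta$, which silences the responder.

If a slot starts at potential $\beta y$ for an integer $y\ge0$, its events are those of $y$ independent exponential clocks of rate $\beta$. The count is $\mathrm{Bin}(y,\frac12)$, and the density of the event times does not depend on $y$. The three counts $X_1,X_2,X_3$ after an input event satisfy:

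| | Model $+$ | Model $-$ |
|---|---|---|
| $y_1$ | $4$ | $4$ |
| $y_2$ | $1+X_1$ | $5-X_1$ |
| $y_3$ | $16+X_2-4X_1$ | $19-X_2-4X_1$ |
| Means | $2,\ 3/2,\ 19/4$ | $2,\ 3/2,\ 19/4$ |
| Variances | $1,\ 1,\ 45/8$ | $1,\ 1,\ 45/8$ |
| $\mathrm{Cov}(X_1,X_3)$ | $-7/4$ | $-7/4$ |
| $\mathrm{Cov}(X_1,X_2)$ | $1/2$ | $-1/2$ |
| $\mathrm{Cov}(X_2,X_3)$ | $-1/2$ | $1/2$ |

The last two covariances occur at the same lag, so stationary pair statistics see only their sum. The two models therefore have identical statistics of order two. Yet the interaction at lag $1$ is excitatory in one and inhibitory in the other.

## 5 Conclusion

Rectification raises the order of statistics that characterizes a Hawkes process from two to three, as long as the unknown dimensions do not inhibit themselves instantaneously. The third-order equation is linear, so closed-form kernel estimation survives. With refractoriness and periodic baselines, no fixed order characterizes the model class.

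*Limitations:* We do not know whether Theorem 5 holds without a pacemaker, or whether order two fails for univariate processes. The counterexamples are worst-case constructions and say nothing about generic parameters. Proposition 3 proves consistency but no optimal rate. It does not cover the refractory experiment of Kim & Iwata (2025), which has $g_{ii}(0+)<0$ and a soft-plus link. The order seven in Proposition 6 is not claimed to be optimal.

## Appendix A: Proof of Lemma 1

(a) Cut the line into blocks of an integer length at least $A$. If there is a pacemaker, condition on $\Theta$ and start the blocks at $\Theta$. The block contents form a stationary Markov chain. Its transition kernel $Q$ gives a configuration of events $(t_n,u_n)$ the density

$$\prod_n\lambda_{u_n}(t_n)\exp\Bigl(-\int\sum_i\lambda_i\,dt\Bigr).$$

The empty block $\varnothing$ satisfies $Q(y,\{\varnothing\})>0$ for every $y$, so it is an accessible atom. Such a chain has at most one invariant probability $\pi$. This probability is ergodic and equivalent to $\sum_n2^{-n}Q^n(\varnothing,\cdot)$ (Meyn & Tweedie, 2009, Chapter 10).

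(b) By the first hypothesis and the compensator formula, $P$-a.s. every event of dimension $i$ occurs where $\tilde\eta_i>0$. The density formula gives $Q(y,\cdot)\ll\tilde Q(y,\cdot)$ for $\pi$-almost every $y$.

Since $Q^n(\varnothing,\cdot)\ll\pi$, induction gives $Q^n(\varnothing,\cdot)\ll\tilde Q^n(\varnothing,\cdot)$ for all $n$. Hence $\pi\ll\tilde\pi$ and $\pi\otimes Q\ll\tilde\pi\otimes\tilde Q$. The second hypothesis therefore holds under $P$ as well, at almost every time.

Together, the two hypotheses give $(\eta_i)_+=(\tilde\eta_i)_+$ under $P$. Thus $P$ is a stationary law for the second parameter set, and (a) applies. ∎

## Appendix B: Proof of Proposition 3

Formula (5) solves the normal equation of a strictly convex quadratic. Since $\lambda_i-\eta_i=(\eta_i)_-$, it gives

$$
\hat\theta-\theta=(\Xi+\rho)^{-1}(\xi_1+\xi_2)-\rho(\Xi+\rho)^{-1}\theta,\tag{B1}
$$

where

$$
\xi_1=\frac1{bT}\int_0^TwX\,(dN_i-\lambda_i\,dt),\qquad \xi_2=\frac1{bT}\int_0^TwX\,(\eta_i)_-\,dt .
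$$

Put $n=1+N([-A-1,2])$. On $[0,1]$, the quantities $w$, $\|X\|$ and $\lambda_i$ are at most $Cn$, and $\int_0^1w\,dt\le bn$. The martingale isometry and stationarity give $E\|\xi_1\|^2\le C/(bT)$.

The map $s\mapsto\kappa(\cdot,s)$ is Lipschitz into $\mathcal H_\kappa$. For $t\in N_i\cap[-1,1]$, relation (4) therefore gives

$$\eta_i(u)_-\le C(bn+J_t),\qquad t<u\le t+b,$$

where $J_t$ counts the events in $(t,t+b]\cup[t-A,t-A+b]$. The sum $J=\sum_tJ_t$ counts pairs of events whose lag lies in $(0,b]\cup[A-b,A]$. Compensating the later event of each pair gives $EJ\le Cb$. As $J\le2n^2$, Cauchy–Schwarz gives $E[nJ]\le C\sqrt b$, and hence $E\|\xi_2\|\le C\sqrt b$.

The first term of (B1) is thus $O_P(T^{-1/4}/\rho)=o_P(1)$.

At $t\in N_i$ we have $X(t+)=X(t)+e$, where $e$ has $\kappa(\cdot,0)$ in its $i$-th function component and zero elsewhere. Up to boundary terms,

$$\Xi=\frac1T\sum_{t\in N_i\cap[0,T]}\frac1b\int_t^{t+b}X\otimes X\,du.$$

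Dominated convergence and the ergodic theorem show that $\Xi$ converges in probability, in Hilbert–Schmidt norm, to

$$\Xi_\infty=E[\lambda_i\,(X+e)\otimes(X+e)].$$

We have $\langle v,X+e\rangle=\langle v',X\rangle$, where $v'$ is obtained by adding $v_i(0)$ to the scalar component of $v$. The map $v\mapsto v'$ is bijective. So the self-adjoint operator $\Xi_\infty$ is injective and has dense range. Given $\delta>0$, choose $v$ with $\|\theta-\Xi_\infty v\|\le\delta$. Then

$$\|\rho(\Xi+\rho)^{-1}\theta\|\le\delta+\rho\|v\|+\|\Xi-\Xi_\infty\|\,\|v\|=\delta+o_P(1),$$

which proves consistency.

Finally, suppose that all baselines are positive. An empty window has positive probability. For every $j$ and $s\in(0,A)$, the window containing only one event, of dimension $j$ and at lag $s$, has positive density. So $E[\lambda_i\langle v,X\rangle^2]=0$ forces the scalar component of $v$ to vanish, and then $v_j=0$ on $\{\mu_i+g_{ij}>0\}$. Functions in a Gaussian RKHS are analytic, so $v=0$ when these open sets are non-empty. ∎

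## Appendix C: Proof of Theorem 4

We reduce the second-order statistics to a finite vector that is linear in the frequencies of certain trials. We then choose the frequencies so that all differences cancel.

**Step 1: Discretization.** Choose $\Delta>0$ small, $S_0$ large, and then $\beta>0$ small. Approximate $G^\ell_{ij}$ by a function that is zero on $(0,\Delta/2]$ and equals $\beta\gamma^\ell_{ij}(s)$ on the bin $((s-\frac12)\Delta,(s+\frac12)\Delta]$, where $\gamma^\ell_{ij}(s)\in\mathbb Z$ and $1\le s\le S_0$. Keep zero entries zero and non-positive entries non-positive.

Give network $\ell$ a *private lag* $s_\ell=S_0+\ell$ by setting $\gamma^\ell_{ii}(s_\ell)=-1$ for all $i$. All other coefficients beyond $S_0$ are zero. Put $S=S_0+L$ and $\gamma^\ell_{ij}(0)=0$.

Choose $h\in(0,\Delta/2)$ with $e^{-\beta h}$ rational. In the *inhibitory case*, where all entries are non-positive, we make no further change. In the *general case*, we add $-\beta\mathbf 1_{(0,h]}$ to each self-kernel. The total $L^1$ error can be made smaller than $\varepsilon$.

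Slot $s$ after a time $\tau$ is the interval $(\tau+s\Delta,\tau+s\Delta+h]$. An event in one slot shifts the potentials by constants throughout any later slot. Suppose that a dimension starts a slot at potential $\beta y$, and call $y$ its *level*. Its count $X$ in that slot has the following law.

- In the inhibitory case, $X\sim\mathrm{Poisson}(qy_+)$ with $q=\beta h$.
- In the general case, for integer $y$, $X\sim\mathrm{Bin}(y_+,q)$ with $q=1-e^{-\beta h}$.

With $\iota=0$ and $\iota=1$ respectively,

$$
E[X\mid y]=qy_+,\qquad E[X(X-1)\mid y]=q^2y_+(y_+-\iota).\tag{C1}
$$

Given $X$, the event times are i.i.d., with a density that does not depend on $y$.

**Step 2: Trials.** A *design* is a finite list of *sites* $(i,s)$, with $i\in\mathcal U$ and $s\ge1$, and three offsets $u_0,u_1,v$ for each site. The offsets may depend on $\ell$, and they are integers in the general case.

A *trial* draws independent fair bits $r,\xi$. It then generates the counts in slot order, using at site $(i,s)$ the level

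$$
y=u_r+v\xi+\sum_{(j,s'):\,s'<s}\gamma^\ell_{ij}(s-s')X_{j,s'}.
$$

The design is *balanced* if $E[X\mid r]$ and $E[\xi X]$ do not depend on $\ell$ at any site.

For $\alpha=(j,i,s)$, let $V^\ell_\alpha$ be the expected number of ordered pairs of distinct events in a trial, the first of dimension $i$ and the second of dimension $j$, lying $s$ slots later. We identify $(j,i,0)$ with $(i,j,0)$.

Take finitely many balanced designs $d$, with weights $\nu_d>0$. Choose $D$ larger than $(s+S+2)\Delta$ for every slot index $s$ in use. For each $d$, introduce three inputs.

- Two *starters* $(d,0)$ and $(d,1)$ have baseline $\nu_d$. They receive the kernel $-\nu_d\mathbf 1_{(0,D]}$ from every starter of every design.
- A *label* has baseline $0$. It receives $c\mathbf 1_{(0,h]}$ from these two starters and $-c\mathbf 1_{(0,h]}$ from itself, where $c=(\log2)/h$.

The starter events form a renewal process with gaps longer than $D$. Their types $(d,r)$ are i.i.d. and independent of the gaps. After each starter event, the label fires once in slot $0$ with probability $1/2$, and otherwise not at all. This defines $\xi$.

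The dimensions in $\mathcal U$ have baseline $0$. For a site $(i,s)$, the kernel from the label to $i$ equals $\beta v$ on bin $s$, and the kernel from starter $(d,r)$ equals $\beta u_r$ on slot $s$. Elsewhere on $(0,D]$, the starter kernels equal a large negative constant. This silences $\mathcal U$ outside the sites, because the interactions are non-positive in the inhibitory case and the counts are bounded in the general case.

We obtain a stationary rectified Hawkes process consisting of i.i.d. trials attached to a renewal process.

Its rates, and its pairs of events from different trials, depend only on the renewal process and the mean measure of a trial. By balance, these do not depend on $\ell$. Nor do the pairs within a trial that involve an input. The remaining pairs of type $\alpha$ contribute a fixed lag density, with total weight proportional to $\sum_d\nu_dV^\ell_\alpha(d)$. It therefore suffices to arrange that

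$$
\sum_d\nu_dV^\ell(d)\quad\text{does not depend on }\ell.\tag{C2}
$$

**Step 3: Two families of balanced designs.** Let $n_0$ be the denominator of $q$ in the general case, and let $n_0=1$ otherwise. Put $u=4n_0^2$ and $\delta=E\min(u,X)\in(0,u)$, where $X$ is a count at level $u$. In the general case, $\delta=qu$ is a multiple of $4n_0$.

*Design $\mathsf A(\ell,i)$.* The sites are $(i,1)$ and $(i,1+s_\ell)$, with counts $X_1,X_2$. The first has level $u$. The second has level $u-X_1$ in network $\ell$. The other networks have no interaction at lag $s_\ell$, and there we give it the constant level $u-\delta$.

This design is balanced. By (C1), the other networks share one value of $V_{(i,i,0)}$, and network $\ell$ exceeds it by

$$q^2\,\mathrm{Var}\bigl((u-X_1)_+\bigr)>0.\tag{C3}$$

*Design $\mathsf B(\ell,\alpha,R)$.* Here $\alpha=(j,i,s)$ with $0\le s\le S$ and $\alpha\ne(i,i,0)$, and $R$ is a large integer. The sites are $(i,1)$, $(i,1+s_\ell)$ and $(j,1+s_\ell+s)$.

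The first site has level $u(1-r-\xi)$, so it is active only when $(r,\xi)=(0,0)$.

The second site has level $u-X_1$ in network $\ell$, and level $u-\frac34\delta+\frac12\delta(r+\xi)$ in the others. The difference in $E[X_2\mid r,\xi]$ between network $\ell$ and any other network is

$$-(-1)^{r+\xi}\,q\delta/4.$$

This averages to zero given $r$, and also given $\xi$, so the site is balanced.

The third site is silenced unless $(r,\xi)=(1,0)$, by taking $u_0$ and $v$ very negative. In each network, choose $u_1$ so that its level $y_3$ satisfies $E[(y_3)_+\mid r=1,\xi=0]=R$. In the inhibitory case, this is possible by continuity. In the general case, $E[X_2\mid r=1,\xi=0]$ is an integer and $X_2$ is bounded, so an integer offset works for large $R$.

The design is therefore balanced. Since $X_1X_3=0$, all its pairs lie at most $S$ slots apart.

Given $(r,\xi)=(1,0)$, the variable $(y_3)_+$ is a Lipschitz function of $X_2$, with a constant independent of $R$. Its variance, and its covariance with $X_2$, are thus $O(1)$ as $R\to\infty$. By (C1), every $\ell'\neq\ell$ satisfies

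$$
V^\ell-V^{\ell'}=\frac{q^2\delta R}{16}\,e_\alpha+O(1),\tag{C4}
$$

where $e_\alpha$ is the coordinate vector of $\alpha$.

**Step 4: Cancellation.** Regard $(V^1,\dots,V^L)$, with lags $0\le s\le S$, modulo the tuples whose $L$ components are equal. We claim that the designs of Step 3 generate this finite-dimensional quotient as a convex cone.

Otherwise, there is a non-zero linear functional $(\varphi^\ell_\alpha)$ that is non-negative on all designs and satisfies $\sum_\ell\varphi^\ell_\alpha=0$ for each $\alpha$. Letting $R\to\infty$ in (C4) gives $\varphi^\ell_\alpha\ge0$ for all $\ell$ whenever $\alpha$ is not of the form $(i,i,0)$. These coefficients sum to zero, so they vanish. Then (C3) gives $\varphi^\ell_{(i,i,0)}\ge0$ for all $\ell$, so these vanish too. This is a contradiction.

Now add up all designs $\mathsf A(\ell,i)$ and one design $\mathsf B(\ell,\alpha,R)$ for each $(\ell,\alpha)$. By the claim, the negative of this sum is a finite non-negative combination of designs. Combining the two gives weights satisfying (C2).

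Finally, consider the triples formed by a starter of $\mathsf A(\ell,i)$ and two events at its second site. By (C3), their rate distinguishes process $\ell$ from all the others. ∎

## Appendix D: Proof of Theorem 5

**Step 1: Circuits as Hawkes processes.** Give each dimension, now called a *unit*, its own slot of length $h$ in every period of the pacemaker. The slots are separated by more than $2h$.

Each unit has a probability $q\in(0,1)$ and a *condition*. The condition is a conjunction of statements about earlier slots, each at a specified lag. A statement is either "unit $j$ did not fire" or "some unit in $J$ fired", where at most one unit in $J$ can fire in a period.

We realize this with baseline $0$ and the following kernels. Let $M\ge q/(h(1-q))$.

- A positive statement contributes the kernel $+M$ from each unit in $J$, and a negative statement contributes $-M$ from $j$. The kernel is supported within distance $h$ of the lag between the two slots.
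- The self-kernel is $-M$ on $(0,h]$.
- At position $u\in(0,h]$ of the unit's slot, the pacemaker kernel is $q/(h-qu)-Mn_+$, where $n_+$ is the number of positive statements. Elsewhere on $(0,1]$, it is negative enough to silence the unit.

If its condition fails, the unit is silent. If the condition holds, the unit fires once with probability $q$, at a uniform time in its slot, and otherwise not at all.

The recent firing patterns form a finite Markov chain, so a stationary version exists. Given the pattern, the positions within the slots are independent and uniform. It therefore suffices to match the joint law of any $k$ firing indicators, each indexed by a unit and a period.

A *coin* is a unit with empty condition and $q=1/2$. Its value is its firing indicator.

A *gate* evaluates a Boolean function. It has one unit for each assignment of its inputs, whose condition is that the inputs take that assignment. The gate has value $0$ or $1$ when a unit with that output fires. All gate units have one probability $q_0$, represented by one Bernoulli *noise* per gate and period. A gate unit fires exactly when two things hold: the noises of its gate and of all ancestor gates equal $1$, and the failure-free input values equal its assignment. Below, gate values mean failure-free values.

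**Step 2: A function insensitive to few coordinates.** Put $m=2k+1$ and $p(q)=q2^{-m-1}$ for $q\in\{2/5,1/2\}$. There is a polynomial $H$ with rational coefficients such that $0<H<1$ on $[0,1]$,

$$H(p(2/5))=2/3,\qquad H(p(1/2))=1/3,$$

and the derivatives of orders $1,\dots,4k$ vanish at both points. To find it, take a smooth function into $[1/3,2/3]$ that is constant, with the required value, near each point. Approximate it in $C^{4k}$ by a rational polynomial, and remove the small errors at the two points by Hermite interpolation. By construction,

$$q\,\bigl(1+H(p(q))\bigr)=2/3\quad\text{for both values of }q.\tag{D1}$$

Write $H(x)=\sum_dH_dx^d$. For $\omega\in\mathbb R^n$, let $E_d(\omega)$ be the average of the products of $d$ distinct coordinates, and set $e(\omega)=\sum_dH_dE_d(\omega)$.

On $\{0,1\}^n$, the difference $e(\omega)-H(n^{-1}\sum_j\omega^j)$ tends to zero uniformly as $n\to\infty$. Fix $n$ so large that $0\le e\le1$ there. The binomial expansion gives

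$$e(\omega)=\sum_l\frac{H^{(l)}(p)}{l!}\,E_l(\omega^1-p,\dots,\omega^n-p).$$

For $p=p(q)$, the terms with $1\le l\le4k$ vanish. If the $\omega^j$ are i.i.d. Bernoulli$(p(q))$, the terms with $l>4k$ have mean zero given any $4k$ coordinates. Hence

$$E[e(\omega)\mid\text{any set of at most }4k\text{ coordinates}]=H(p(q)).\tag{D2}$$

Let $M_0$ be a common denominator of the values of $e$ on $\{0,1\}^n$. Choose $b$ with $\vartheta:=M_02^{-b}\in(\frac12,1]$.

**Step 3: The network.** Sums of bits are now taken in $\mathbb F_2$. *Shares* of a bit are $m$ bits that sum to it. There is a distinguished unit, whose firing indicator in period $t$ is $D_t$.

In period $t$, a set of $m(b+1)$ coins supplies shares of a bit $\sigma_t$ and of the binary digits of an integer $R_t\in[0,2^b)$. Define

$$
\omega_t^j=\sigma_{t-2^j}D_{t-2^j}\quad(1\le j\le n),\qquad
W_t=\begin{cases}\mathbf 1\{R_t<M_0\},&\sigma_t=1,\\ \mathbf 1\{R_t<M_0\,e(\omega_t)\},&\sigma_t=0.\end{cases}
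$$

The network computes only shares of these bits. It uses the following *private sum* of terms $f_v$, each of which is a product of available bits. Form a matrix $(z_v^a)$ with one row per term and $m$ columns.

- The first $m-1$ columns are fresh coins.
- A *row gate* reads the factors of $f_v$ and the coins of row $v$, and outputs $z_v^m=f_v+\sum_{a<m}z_v^a$.
- A *column gate* reads column $a$ and outputs $\sum_vz_v^a$.

The $m$ column sums are shares of $\sum_vf_v$.

In a first layer, for each $j$, we apply a private sum to the $m$ products of $D_{t-2^j}$ with the shares of $\sigma_{t-2^j}$. This gives shares of $\omega_t^j$.

In a second layer, we write $W_t$ as a multilinear polynomial over $\mathbb F_2$ in the bits of $(\sigma_t,R_t,\omega_t)$, and expand it in their shares. Each resulting monomial contains at most one share of each bit. A private sum of these monomials gives shares $w_t^1,\dots,w_t^m$ of $W_t$.

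The condition of the distinguished unit is that every gate has fired and that $w_t^1=\dots=w_t^m=1$. Its probability is $q=2/5$ in one process and $q=1/2$ in the other. With a common constant $M$, only its pacemaker kernel differs. Thus

$$D_t=B_t\,\Gamma_t\prod_aw_t^a,$$

where $B_t\sim\text{Bernoulli}(q)$ and $\Gamma_t$ is the product of all gate noises of period $t$. Choose $q_0$ so that $E\Gamma_t=1/(2\vartheta)$.

**Step 4: What $k$ indicators reveal.** Call a *sharing* either the $m$ shares of one bit of $(\sigma_t,R_t)$ or the $m$ columns of one matrix. Fix $k$ firing indicators, and let them mark positions as follows.

- A coin marks its own share or column.
- A unit of a column gate marks its column.
- A unit of a row gate marks the shares appearing in $f_v$. For a share of $\omega^j_t$, this means the corresponding first-layer column.

Each indicator marks at most one position in each sharing. Since $m>k$, we can choose an unmarked position in every sharing, which we call *hidden*.

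Let $\Pi_t$ consist of the gate noises, the non-hidden shares of $(\sigma_t,R_t)$, and the matrix entries outside hidden columns, all in period $t$. Given the earlier periods, the coins of period $t$ correspond bijectively to $(\sigma_t,R_t)$ together with these shares and entries. Indeed, each hidden share or entry is recovered from its prescribed sum, layer by layer.

It follows that $\Pi_t,\sigma_t,R_t,B_t$ are independent, both within and across periods. The variables $\sigma_t$, $R_t$ and the shares and entries in $\Pi_t$ are uniform. Only the law of $B_t$ depends on $q$.

The inputs of a selected column gate lie in $\Pi_t$. A selected row gate reads non-hidden shares, at most one past value of $D$, and entries of its own row. The hidden entry of that row equals $f_v$ plus the other entries. Consequently, the $k$ indicators are a function, the same in both processes, of

$$(\Pi_t,D_t)_{t\in\mathcal T},\qquad|\mathcal T|\le2k.\tag{D3}$$

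Here $\mathcal T$ contains the periods of the indicators and the periods read by the selected first-layer row gates.

**Step 5: The law of (D3) does not depend on $q$.** Let $a^*$ be the hidden column of the second-layer matrix in period $t$. Since $m$ is odd,

$$D_t=B_tC_tW_t,\qquad C_t=\Gamma_t\prod_{a\ne a^*}w_t^a .$$

The variable $C_t$ is a function of $\Pi_t$, with mean $2^{-m}/\vartheta$. Therefore

$$\sigma_tD_t=\sigma_tB_tC_t\mathbf 1\{R_t<M_0\}$$

depends only on $(\Pi_t,\sigma_t,R_t,B_t)$. These bits are i.i.d. Bernoulli$(p(q))$.

Go through $\mathcal T$ in increasing order, and fix $t\in\mathcal T$. For $u<t$, the pair $(\Pi_u,D_u)$ depends only on the independent variables of the periods $u$ and $u-2^l$, $1\le l\le n$. A positive integer has at most one representation as $2^j$ and at most one as $2^j-2^l$. So at most two of the periods $t-2^j$ are among these.

Condition on $\Pi_t$ and on the variables of all these periods, for all earlier $u\in\mathcal T$. This fixes at most $4k$ coordinates of $\omega_t$ and leaves the others i.i.d. By (D2) and (D1),

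$$P(D_t=1\mid\cdots)=C_t\,q\,\vartheta\,\frac{1+H(p(q))}2=\frac{\vartheta C_t}3 .$$

Also, $\Pi_t$ is independent of the earlier pairs. By induction, (D3) has the same law in both processes, so their statistics of order $k$ agree.

The condition of the distinguished unit is an observable event of positive probability. Given that event, the unit fires with probability $2/5$ in one process and $1/2$ in the other. Hence the laws differ. ∎

## Appendix E: Proof of Proposition 6

Fix $i$, and write $a=\eta_i$ and $\tilde a=\tilde\eta_i$. Their time derivatives between events, $a'$ and $\tilde a'$, are linear statistics. For a polynomial $F$ of degree at most five in linear statistics, put

$$\Phi(u)=E\bigl[F(0)\,\lambda_i(u)\,\bigl(1-N_i([0,u))\bigr)\bigr].$$

By the compensator formula, the statistics of order seven determine $\Phi$ almost everywhere. We expand it as $u\downarrow0$.

Let $a^\circ(u)$ be the potential at time $u$ produced by the events before $0$. We may replace $\lambda_i(u)$ by $a^\circ(u)_+$ at a cost of $o(u)$, as the three possible cases show.

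- If $N_i([0,u))=0$, the two differ by at most $CuN([0,u))$, because the cross-kernels vanish at $0$. This contributes $O(u^2)$.
- If $N_i([0,u))=1$, the integrand vanishes.
- The remaining event has probability $O(u^2)$, and it contributes $o(u)$ by Hölder's inequality.

Almost surely, $a^\circ$ is differentiable at $0$. Also $a'=0$ a.s. on $\{a=0\}$, since the paths are stationary and piecewise Lipschitz. Compensating $N_i([0,u))$ and using dominated convergence gives

$$\Phi(u)=E[F\lambda_i]+u\,E\bigl[F\,\mathbf 1_{a>0}\,(a'-a^2)\bigr]+o(u).$$

The coefficient of $u$ is therefore the same for both processes. Choose

$$F=a\tilde aH,\qquad H=\tilde a(a'-a^2)-a(\tilde a'-\tilde a^2),$$

where $H$ has degree three. Using (2) for the second equality, we obtain

$$E[\lambda_i\,\tilde a(a'-a^2)H]=\tilde E[\tilde\lambda_i\,a(\tilde a'-\tilde a^2)H]=E[\lambda_i\,a(\tilde a'-\tilde a^2)H].$$

Thus $E[\lambda_iH^2]=0$.

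On an empty window, $H=-\mu_i\tilde\mu_i(\mu_i-\tilde\mu_i)$, so $\mu_i=\tilde\mu_i$. Windows with a single event of dimension $j$ have positive density, as noted in Appendix B. On these windows, $H=0$ says that $d=g_{ij}-\tilde g_{ij}$ satisfies

$$(\mu_i+g_{ij})\,d'=\bigl[g_{ij}'+(\mu_i+g_{ij})(\mu_i+\tilde g_{ij})\bigr]\,d$$

almost everywhere on $\{\mu_i+g_{ij}>0\}$. Since $d(A)=0$ by continuity, Grönwall's inequality gives $d=0$ on every interval $(s,A]$ contained in this set. ∎
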